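# Random Arrivals or Random Service? A Golden-Ratio Law for Age upon Decisions under NBU and NWU Timing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single-server update-and-decide system with renewal arrivals and independent, identically distributed service times, both of finite variance. We ask whether randomness costs more average age upon decisions (AuD) in the arrivals or in the service. Given a regular (new-better-than-used, NBU) shape and a bursty (new-worse-than-used, NWU) shape, we compare the two ways of assigning them at the same arrival and service rates. Decisions are Poisson, or follow any independent schedule if the inter-arrival times are nonarithmetic. We prove that 1) under first-come-first-served (FCFS) service, regular arrivals with bursty service are at least as fresh at every load up to $(\sqrt5-1)/2$, and this guarantee fails at every larger load; 2) the ranking is reversed at all loads near one if the shapes have increasing and decreasing failure rates, have finite third moments, and are not both exponential; 3) the ranking holds at every load if the regular source may lower its rate, and also, for the time-average age, if both systems may optimize over service policies that do not know service times in advance. The main tool is a two-moment formula that is exact for M/M/1 and bounds the two systems from opposite sides.

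## I. Introduction

An Internet of Things (IoT) monitor acts on the latest update it has received. The age of information (AoI) is the time since that update was generated [2]. The age upon decisions (AuD) is this age at the epochs when the monitor acts [3]. Irregular sensing and irregular transmission both increase it, so a designer needs to know which of the two matters more.

### A. Motivation

Bao, Dong, Chen, Fan and Letaief [1] conclude that a Poisson process does more harm as the arrival process than as the service process. Their evidence is a table at load $1/2$, in which exponential times are paired with uniform and with constant times.

This suggests a design rule: keep the source regular and leave the randomness to the channel. Testing it for general distributions is difficult. The average age of a GI/GI/1 queue has no general closed form. Convex-order comparisons do not apply, because an interchange makes one process more variable and the other less so. The leading heavy-traffic term is the same for both systems.

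We determine the exact range of loads on which the rule holds for all pairs of one NBU and one NWU distribution. This class includes the pairs tabulated in [1].

### B. Main Contributions

All times below have finite variance, and $\rho$ denotes the load.

- For every NBU shape and every NWU shape, the rule holds under FCFS for $\rho\le\rho^*=(\sqrt5-1)/2$, with an explicit gain (Theorem 2). At every $\rho>\rho^*$ it fails for some such pair, even with one shape exponential (Proposition 2).
- For arbitrary shapes with finite third moments, not both constant, we find the exact limit of the gain as $\rho\to1$. For an increasing-failure-rate shape and a decreasing-failure-rate shape the limit is negative, unless both are exponential (Theorem 3).
- For NBU and NWU shapes the reversal can be avoided. The rule holds at every load if the regular source may lower its rate (Theorem 4). For the time-average age, it also holds if service policies that do not know service times in advance are optimized (Theorem 5).

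### C. Organizations

Section II gives the model and settles the role of the decision process. Section III derives the two-moment bounds. Section IV treats the interchange at a fixed load, and Section V treats optimized systems. Section VI concludes. Proofs are in the Appendix.

### D. Related Works

The M/M/1, M/D/1 and D/M/1 queues were compared in [2]. Random and deterministic timing were compared for AuD in [1], [4], [5]. Inoue et al. [6] give exact formulas when one of the two distributions is exponential, and general GI/GI/1 bounds that are not exact for M/M/1. Talak et al. [7] study when deterministic timing minimizes age. Soysal and Ulukus [8] use ageing classes to bound the age of bufferless systems. To our knowledge, no interchange theorem for general classes of distributions has been given.

We use Marshall's identity for the mean waiting time and his idea of controlling idle periods through ageing properties [9]. The ladder-height expansion in Theorem 3 is of the kind used in corrected diffusion approximations [12]. Proposition 1 is an instance of the known principle that independent observers of a mixing system see time averages [13].

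## II. System Model

Update $k\ge0$ is generated at time $t_k$, with $t_0=0$, and the queue is initially empty. The inter-arrival times $X_k=t_k-t_{k-1}$ and the service times $S_k$ form independent i.i.d. sequences. They are strictly positive, with means $1/\lambda$ and $1/\mu$ and finite squared coefficients of variation $c_X$ and $c_S$. Except in Theorem 5, service is FCFS and $\rho=\lambda/\mu<1$.

Update $k$ is delivered at $t_k'=t_k+T_k$. We write $T$ for the stationary system time, and $X,S$ for generic times independent of $T$. Under these assumptions $\mathbb E[T]<\infty$ [10, Ch. X].

**Definition 1 (AuD).** Let $U(t)$ be the largest generation time among the updates delivered by $t$, with $U(t)=0$ if there is none. Put $\Delta(t)=t-U(t)$. For decision epochs $\tau_j\uparrow\infty$ independent of the queue, the average AuD is
$$\bar\Delta=\lim_{J\to\infty}\frac1J\sum_{j=1}^J\mathbb E[\Delta(\tau_j)].$$

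**Proposition 1.** *Suppose that the decisions are Poisson, or that $X$ is nonarithmetic, that is, not concentrated on the multiples of any one number. Then*
$$\bar\Delta=\frac1\mu+\frac{\lambda\mathbb E[X^2]}2+\lambda Q,\qquad Q=\mathbb E[X(T-X)^+].\tag{1}$$

*Proof:* See Appendix A.

The right side of (1) is the usual time-average AoI [2]. In particular, periodic and Poisson decisions give the same average AuD in M/G/1 systems. The excess for periodic decisions reported in [1] was derived by approximation, and its exact value is zero. From now on we assume the hypothesis of Proposition 1.

**Definition 2 (Ageing classes [14]).** For a positive random variable $V$, let $V_m$ be distributed as $V-m$ given $V>m$. Then $V$ is

- *NBU* if $V_m\le_{\rm st}V$ for all $m$, and *NWU* if $V_m\ge_{\rm st}V$ for all $m$;
- *IFR* (increasing failure rate) if $V_m$ is stochastically nonincreasing in $m$, and *DFR* (decreasing failure rate) if it is stochastically nondecreasing.

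IFR implies NBU, and DFR implies NWU. Constant, uniform, Erlang and shifted exponential times are IFR. Hyperexponential and Lomax times are DFR. Gamma and Weibull times are IFR or DFR according as their shape parameter is at least or at most one. Exponential times belong to all four classes.

If $V$ is NBU, then
$$\mathbb E[(V-y)^+]\le\mathbb E[V]\Pr\{V>y\},\qquad y\ge0.\tag{2}$$
The inequality is reversed if $V$ is NWU. Integrating over $y$ shows that the squared coefficient of variation is at most one in the first case and at least one in the second. If it equals one, then (2) is an equality and $V$ is exponential.

For $V$ of mean one, let $R_V$ have density $\Pr\{V>y\}$. Its failure rate at $y$ is $1/\mathbb E[V_y]$. Hence $R_V$ is NBU when $V$ is IFR, and NWU when $V$ is DFR.

A *shape* is a positive random variable with mean one and finite variance. Let $A$ and $B$ be shapes with variances $a$ and $b$. The *A/B system* has $X\sim A/\lambda$ and $S\sim B/\mu$. The *B/A system* has the shapes interchanged and the same rates. The *interchange gain* is
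$$\Gamma(\rho)=\lambda\big(\bar\Delta^{B/A}-\bar\Delta^{A/B}\big).$$
For given shapes it depends only on $\rho$. When $A$ is the regular shape, the rule asserts that $\Gamma\ge0$.

## III. Average AuD With Regular and Bursty Timing

Define the two-moment expression
$$\hat\Delta=\frac1\mu\left[1-\rho+\frac{1+c_X}{2\rho}+\frac{\rho(1+c_S)}{2(1-\rho)}\right].\tag{3}$$
For M/M/1 it equals $\bar\Delta$.

**Theorem 1.**

1. *Let $S$ be NWU. If $X$ is IFR, or if $X$ is NBU and $\rho\ge1/2$, then $\bar\Delta\le\hat\Delta$.*
2. *Let $S$ be NBU. If $X$ is DFR, or if $X$ is NWU and $\rho\ge1/2$, then $\bar\Delta\ge\hat\Delta$.*

*Proof:* We write $\bar\Delta-\hat\Delta$ exactly in terms of the race between $X$ and $T$. We then show that $T$ inherits the NBU or NWU property of $S$, which fixes the sign of each term. See Appendix B.

In $\lambda\hat\Delta$, the coefficient of $c_X$ is $1/2$ and that of $c_S$ is $\rho^2/(2(1-\rho))$. They are equal when $\rho^2=1-\rho$, which is where the golden ratio enters.

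## IV. Average AuD With Interchanged Arrivals and Services

### A. The Golden-Ratio Load

Put
$$\kappa(\rho)=\frac{1-\rho-\rho^2}{1-\rho},\qquad \rho^*=\frac{\sqrt5-1}2.$$
Then $\kappa(\rho)\ge0$ exactly when $\rho\le\rho^*$.

**Theorem 2.** *Let $A$ be NBU and $B$ be NWU. For every $\rho\in(0,1)$,*
$$\Gamma(\rho)\ge\frac{b-a}2\min\{\rho,\kappa(\rho)\}.\tag{4}$$
*Hence $\bar\Delta^{A/B}\le\bar\Delta^{B/A}$ for $\rho\le\rho^*$. The inequality is strict for $\rho<\rho^*$ unless both shapes are exponential. If $A$ is IFR and $B$ is DFR, then for every $\rho\in(0,1)$,*
$$\Gamma(\rho)\ge\frac{b-a}2\,\kappa(\rho).\tag{5}$$

*Proof:* See Appendix C.

The threshold and the coefficient in (5) cannot be improved. Nor can the ageing hypothesis be replaced by a comparison of variances, or by convex order.

**Proposition 2.**

1. *For every shape $A$ and every $\rho\in(\rho^*,1)$, some two-phase hyperexponential $B$ gives $\Gamma(\rho)<0$.*
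2. *Let $B$ be exponential. There is a family of IFR shapes $A$ along which $\Gamma(\rho)/(b-a)\to\kappa(\rho)/2$ for every $\rho\in(0,1)$.*
3. *Let $B$ be exponential. For every sufficiently small $\rho$, some shape $A$ that is smaller than $B$ in convex order gives $\Gamma(\rho)<0$.*

*Proof:* See Appendix D.

### B. Reversal in Heavy Traffic

For a shape $V$, put
$$\psi(V)=\frac{\mathbb E[V^3]}3-\frac{\mathbb E[V^2]^2}2.$$

**Theorem 3.** *Let $A$ and $B$ be any shapes with finite third moments and $a+b>0$. Then*
$$\lim_{\rho\uparrow1}\Gamma(\rho)=\frac{\psi(A)-\psi(B)}{a+b}.\tag{6}$$
*If in addition $A$ is IFR, $B$ is DFR, and they are not both exponential, this limit is strictly negative.*

*Proof:* See Appendix E.

### C. Numerical Results

Let $A$ be constant and $B$ exponential, with $\lambda=1$. The formulas of [6] give
$$\bar\Delta^{\rm D/M}=\frac12+\frac1\eta,\qquad \bar\Delta^{\rm M/D}=\rho+\frac{\rho^2}{2(1-\rho)}+(1-\rho)e^\rho,$$
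where $\eta>0$ solves $1-e^{-\eta}=\rho\eta$.

| $\rho$ | 0.50 | 0.80 | 0.90 | 0.95 | 0.99 |
|---|---|---|---|---|---|
| D/M/1 | 1.128 | 2.654 | 5.161 | 10.164 | 50.166 |
| M/D/1 | 1.574 | 2.845 | 5.196 | 10.104 | 50.022 |
| $\Gamma$ | 0.447 | 0.191 | 0.035 | −0.060 | −0.144 |

The ranking observed in [1] is thus reversed for this very pair at high load. By (6), the gain tends to $-1/6$.

## V. Average AuD With Optimized Rates and Policies

### A. Optimized Update Rate

Fix $\mu$ and write $\bar\Delta(\rho)$ for the average AuD at update rate $\rho\mu$.

**Theorem 4.** *Let $A$ be NBU and $B$ be NWU. For every $\rho\in(\rho^*,1)$,*
$$\bar\Delta^{A/B}(1/2)<\bar\Delta^{B/A}(\rho).$$
*Consequently, for every budget $\bar\rho\in(0,1)$,*
$$\inf_{0<\rho\le\bar\rho}\bar\Delta^{A/B}(\rho)\le\inf_{0<\rho\le\bar\rho}\bar\Delta^{B/A}(\rho).$$

*Proof:* See Appendix F.

### B. Optimized Service Policy

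A *policy* may idle, share the server, reorder, interrupt, resume or discard updates. It may be randomized and may know all generation times in advance. It learns $S_k$ only by completing update $k$. One example is preemptive last-come-first-served (LCFS) service, in which each arrival replaces any unfinished update.

We measure a policy by $D(t)=t^{-1}\int_0^t\mathbb E[\Delta(s)]\,ds$, the quantity that independent Poisson decisions sample.

**Theorem 5.** *Let $A$ be NBU and $B$ be NWU, and let $\lambda,\mu>0$ be arbitrary. Preemptive LCFS in the A/B system satisfies*
$$\limsup_{t\to\infty}D(t)\le\frac{1+a}{2\lambda}+\frac1\mu.$$
*Every policy in the B/A system satisfies*
$$\liminf_{t\to\infty}D(t)\ge\frac{1+b}{2\lambda}+\frac1\mu.$$

*Proof:* See Appendix G.

## VI. Conclusion

For one NBU and one NWU shape, the rule suggested in [1] is guaranteed under FCFS exactly up to load $(\sqrt5-1)/2$. For IFR and DFR shapes with finite third moments, not both exponential, it fails near saturation. Tuning the update rate or optimizing the service policy restores it.

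We have not ranked two non-exponential shapes from the same class at moderate load, or shown that $\Gamma$ changes sign only once. Our comparisons concern the average AuD and not its tail.

## Appendix

In Appendices B–E we choose the time unit so that $\lambda=1$ and $\mathbb E[S]=\rho$.

### A. Proof of Proposition 1

Under FCFS we have $\Delta(t)=\sum_{k\ge1}\chi_k(t)$, where
$$\chi_k(t)=\big(\min\{t,t_k\}-t_{k-1}\big)\mathbf 1\{t_{k-1}\le t<t_k'\}.$$
The function $\chi_k$ has integral $X_k^2/2+X_kT_k$ and total variation $2X_k$.

Let $n\ge1$ be the first index whose update does not wait. Then $\mathbb E[n]<\infty$, the cycle length $t_n$ has mean $\mathbb E[n]/\lambda$, and $t_n$ is nonarithmetic if $X$ is [10, Secs. X.1 and X.3]. The terms with $k>n$ form a copy of $\Delta$ that is independent of $t_n$ and shifted by it. Thus $m(t)=\mathbb E[\Delta(t)]$ solves a renewal equation with forcing term
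$$z(t)=\mathbb E\sum_{k=1}^n\chi_k(t).$$

Let $\Delta^\circ$ be the right side of (1). Since $T_k=(T_{k-1}-X_k)^++S_k$, the regenerative cycle formula gives $\int z=\mathbb E[t_n]\Delta^\circ$. The total variation of $z$ is at most $2\mathbb E[t_n]$, so $z$ is directly Riemann integrable.

It follows that $m$ is bounded and that $t^{-1}\int_0^t m\to\Delta^\circ$. If $X$ is nonarithmetic, the key renewal theorem gives $m(t)\to\Delta^\circ$. Then $\mathbb E[m(\tau_j)]\to\Delta^\circ$ by bounded convergence.

For Poisson decisions of rate $\nu$,
$$\sum_{j\le J}\mathbb E[m(\tau_j)]=\nu\,\mathbb E\int_0^{\tau_J}m(t)\,dt.$$
The claim follows because $\tau_J/J\to1/\nu$ almost surely and in $L^1$. ∎

### B. Proof of Theorem 1

Put
$$Y=\min\{X,T\},\qquad I=(X-T)^+,\qquad W=(T-X)^+.$$
Then $X=Y+I$, $T=Y+W$ and $IW=0$. Since $W$ has the stationary waiting-time law, $\mathbb E[T]=\mathbb E[W]+\rho$. Hence
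$$\mathbb E[Y]=\rho,\qquad\mathbb E[I]=1-\rho.$$
Define
$$u=\frac{\mathbb E[Y^2]}2,\qquad v=\mathbb E[YI],\qquad \delta=\mathbb E[W]-\frac{\mathbb E[S^2]}{2(1-\rho)},\qquad \varepsilon=\bar\Delta-\hat\Delta.$$

**Lemma 1.** *For arbitrary distributions,*
$$(1-\rho)\delta=\tfrac12\mathbb E[X^2]-\rho-\tfrac12\mathbb E[I^2]=u+v-\rho,\tag{7}$$
$$\varepsilon=(2\rho-1)\delta+\big[v-\rho(1-\rho)\big],\tag{8}$$
$$\varepsilon=\rho^2\delta+\big[\rho v-(1-\rho)u\big].\tag{9}$$

*Proof:* Marshall's identity [9], [10, Sec. X.2] states that
$$2(1-\rho)\mathbb E[W]=\mathbb E[(S-X)^2]-\mathbb E[I^2].$$
This gives the first equality in (7). The second follows from $X=Y+I$.

Next, $XT=Y^2+YI+XW$, and $\mathbb E[XT]=\mathbb E[T]$ by independence. Therefore $Q=\mathbb E[W]+\rho-2u-v$. Comparing (1) with (3) yields
$$\varepsilon=Q-\frac{\mathbb E[S^2]}{2(1-\rho)}+\rho^2=\delta+\rho+\rho^2-2u-v.$$
Eliminating $u$ by (7) gives (8). The right side of (9) minus that of (8) is $(1-\rho)[(1-\rho)\delta-u-v+\rho]$, which vanishes by (7). ∎

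**Lemma 2.** *For any inter-arrival distribution, $T$ is NBU if $S$ is NBU, and NWU if $S$ is NWU.*

*Proof:* Unrolling Lindley's recursion, we may take
$$T=\sup_{k\ge0}P_k,\qquad P_k=S_0+\sum_{i=1}^k(S_i-X_i).\tag{10}$$
Fix $m\ge0$. Condition on $k$ being the first index with $P_k>m$, and on $S_0,\dots,S_{k-1},X_1,\dots,X_k$.

The value $P_k-S_k$ is then known and is at most $m$. The only information about $S_k$ is that it exceeds $m-(P_k-S_k)$. So the overshoot $P_k-m$ is a residual life of $S$. It is stochastically at most $S$ in the NBU case and at least $S$ in the NWU case.

Moreover,
$$T-m=(P_k-m)+\sup_{j\ge k}(P_j-P_k).$$
The last term is independent of the conditioning and of $S_k$, and is distributed as $W$. Since $T$ is the sum of independent copies of $S$ and $W$, the lemma follows. ∎

Now let $X$ be NBU and $S$ be NWU, so that $T$ is NWU. We prove three inequalities.

*First, $\delta\le0$.* We have $Y^2/2+YI=\int_0^T(X-y)^+dy$. By independence and (2),
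$$u+v\le\mathbb E\int_0^T\Pr\{X>y\}\,dy=\mathbb E[Y]=\rho.$$
The claim follows from (7).

*Second, $v\le\rho(1-\rho)$.* Given $Y>m$, the variables $X-m$ and $T-m$ are independent. The first is stochastically at most $X$, and the second is stochastically at least $T$. Hence $\mathbb E[I\mid Y>m]\le\mathbb E[I]$, and
$$v=\int_0^\infty\mathbb E[I;\,Y>m]\,dm\le\mathbb E[Y]\,\mathbb E[I]=\rho(1-\rho).\tag{11}$$

*Third, $\rho v\le(1-\rho)u$ if $X$ is IFR.* Let $R=R_X$ be independent of $T$. It has a density, and $\Pr\{R>y\}=\mathbb E[(X-y)^+]$. Thus
$$\mathbb E[I;\,Y>m]=\Pr\{m<T<R\},\qquad \mathbb E[(Y-m)^+]=\Pr\{m<R<T\}.$$
Since $R$ is NBU and $T$ is NWU,
$$\Pr\{T<R\mid T>m,\ R>m\}\le\Pr\{T<R\}=1-\rho.$$
Equivalently, $\rho\Pr\{m<T<R\}\le(1-\rho)\Pr\{m<R<T\}$. Integrating over $m$ proves the claim.

If $\rho\ge1/2$, the first two inequalities and (8) give $\varepsilon\le0$. If $X$ is IFR, the first and third inequalities and (9) give $\varepsilon\le0$ at every load. This proves part 1.

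In part 2, $X$ is NWU and $T$ is NBU, and $R$ is NWU if $X$ is DFR. Each of the three inequalities is then reversed, so $\varepsilon\ge0$. ∎

### C. Proof of Theorem 2

By (3),
$$\Gamma(\rho)=\frac{b-a}2\kappa(\rho)+\varepsilon^{B/A}-\varepsilon^{A/B}.\tag{12}$$
Theorem 1 therefore proves (5). It also proves (4) for $\rho\ge1/2$, where $\kappa(\rho)\le\rho$.

Let $\rho<1/2$. In the A/B system, (2) gives
$$\tfrac12\mathbb E[I^2\mid T]=\int_T^\infty\mathbb E[(X-y)^+]\,dy\le\int_T^\infty\Pr\{X>y\}\,dy=\mathbb E[I\mid T].$$
By (7), $\delta\ge(a-1)/(2(1-\rho))$. Combining this with (8) and (11) gives the first of the bounds
$$\varepsilon^{A/B}\le\frac{(1-2\rho)(1-a)}{2(1-\rho)},\qquad \varepsilon^{B/A}\ge\frac{(1-2\rho)(1-b)}{2(1-\rho)}.$$
The second follows in the same way with every inequality reversed. Substituting in (12),
$$\Gamma(\rho)\ge\frac{b-a}2\left(\kappa(\rho)-\frac{1-2\rho}{1-\rho}\right)=\frac{b-a}2\,\rho.$$
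Finally, $a\le1\le b$, and $a=b$ only if both shapes are exponential. ∎

### D. Proof of Proposition 2

*Part 1.* Fix $m\in(\rho,1)$. Let $B$ be the mean-one mixture of exponentials with means $m$ and $L>1$. The weight of the second is $(1-m)/(L-m)$, so $b\to\infty$ as $L\to\infty$.

In the B/A system, $Q\le\mathbb E[W]$, because $(T-X)^+$ is nonincreasing in $X$. Since $B$ stochastically dominates the exponential of mean $m$, $\mathbb E[W]$ is at most the mean wait of a fixed M/G/1 queue with load $\rho/m<1$. Hence
$$\bar\Delta^{B/A}\le b/2+O(1).$$

In the A/B system, (7) gives $\delta\ge-\rho/(1-\rho)$. By (8) and $\rho>1/2$, $\varepsilon$ is bounded below uniformly in $L$. Hence
$$\bar\Delta^{A/B}\ge\frac{\rho^2b}{2(1-\rho)}-O(1).$$
Thus $\Gamma(\rho)\le b\kappa(\rho)/2+O(1)\to-\infty$.

For the remaining parts, $B$ is exponential. Put $g(s)=\mathbb E[e^{-sA}]$. The M/GI/1 and GI/M/1 formulas [6, Theorem 17] give
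$$Q^{B/A}=\frac{\rho^2(1+a)}{2(1-\rho)}+\frac{1-\rho}{g(\rho)}-1,\qquad Q^{A/B}=\frac{\mathbb E[Ae^{-\eta A}]}\eta,\tag{13}$$
where $\eta>0$ solves $(1-g(\eta))/\eta=\rho$. By (1),
$$\Gamma(\rho)=\frac{1-a}2+Q^{B/A}-Q^{A/B}.$$
If $A$ is also exponential, both quantities in (13) equal $\rho^3/(1-\rho)$. Below, $\xi$ is a mean-one exponential variable.

*Part 2.* Let $A=\min\{\xi,L\}/(1-e^{-L})$, which is IFR. As $L\to\infty$,
$$1-a=2Le^{-L}+O(e^{-L}),\qquad \mathbb E|A-\xi|=O(e^{-L}).$$
So $g(s)$ and $\mathbb E[Ae^{-sA}]$ differ from their exponential values by $O(e^{-L})$, locally uniformly in $s>0$. The same holds for $\eta$, since $(1-g(s))/s$ is strictly decreasing and its limit $1/(1+s)$ has nonzero derivative. By (13),
$$\Gamma(\rho)=\frac{1-a}2\kappa(\rho)+O(e^{-L}).$$
Dividing by $1-a$ proves the claim.

*Part 3.* Let $A=\xi$ on $\{\xi>\rho/2\}$, and $A=\mathbb E[\xi\mid\xi\le\rho/2]$ otherwise. By Jensen's inequality, $A$ is smaller than $\xi$ in convex order.

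As $\rho\to0$, we have $1-a\sim\rho^3/96$ and $g(\rho)=1/(1+\rho)+O(\rho^5)$. Hence $Q^{B/A}\sim\rho^3$.

From $0\le g(\eta)\le1/(1+\eta)$ we get $1/\rho-1\le\eta\le1/\rho$. The atom of $A$ has mass asymptotic to $\rho/2$ and position asymptotic to $\rho/4$. Therefore
$$\frac{Q^{A/B}}{\rho^3}\to\frac{e^{-1/4}}8+\frac{3e^{-1/2}}2>1.007.$$
Since $1+1/192<1.006$, the gain is negative for small $\rho$. ∎

### E. Proof of Theorem 3

Put $\iota=\mathbb E[I^2]/(2\mathbb E[I])$. Equations (7), (8) and (12) give
$$\Gamma(\rho)=\frac{\rho(b-a)}2-(2\rho-1)\big(\iota^{B/A}-\iota^{A/B}\big)+v^{B/A}-v^{A/B}.\tag{14}$$

*Step 1: $v\to0$.* A nondegenerate random walk with mean zero is unbounded above. So the supremum in (10) increases to infinity as $\rho\uparrow1$. In both systems, $0\le v\le\mathbb E[X^2;\,T<X]\to0$.

*Step 2: the limit of $\iota$.* Let $A_i,B_i$ be independent copies of the shapes. In the B/A system, $I$ given $I>0$ is distributed as $H_\rho$, the first strictly positive value of the walk with steps $B_i-\rho A_i$. Thus $\iota^{B/A}=\mathbb E[H_\rho^2]/(2\mathbb E[H_\rho])$.

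Let $H_+$ be the first nonnegative value, after time zero, of the walk with steps $B_i-A_i$. Since $A_i>0$, the two passage times coincide on almost every path once $\rho$ is close enough to one. Hence $H_\rho\to H_+$ almost surely.

To pass to moments, choose $h,p>0$ such that $\Pr\{B-\rho A\le-h\}\ge p$ for all $\rho$ near one. By the duality lemma [11, Sec. XII.2], the expected occupation measure of the walk before it becomes positive is the renewal measure of its weak descending ladder heights. Each ladder step has size at least $h$ with probability at least $p$. So this measure gives mass at most $1/p$ to every half-open interval of length $h$. It follows that
$$\Pr\{H_\rho>x\}\le\frac1p\sum_{k\ge0}\Pr\{B>x+kh\}.$$
The right side is integrable against $(1+x)\,dx$, because $\mathbb E[B^3]<\infty$. By dominated convergence,
$$\iota^{B/A}\to\frac{\mathbb E[H_+^2]}{2\mathbb E[H_+]},\qquad \iota^{A/B}\to\frac{\mathbb E[H_-^2]}{2\mathbb E[H_-]},$$
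where $H_-$ is defined like $H_+$ from the steps $A_i-B_i$.

*Step 3: the difference of the limits.* The Wiener–Hopf factorization [11, Sec. XVIII.3] gives, for a constant $c>0$,
$$1-\mathbb E[e^{i\theta(B-A)}]=c\,\big(1-\mathbb E[e^{i\theta H_+}]\big)\big(1-\mathbb E[e^{-i\theta H_-}]\big).$$
Comparing the ratio of the $\theta^3$ and $\theta^2$ coefficients on both sides yields
$$\frac{\mathbb E[H_+^2]}{2\mathbb E[H_+]}-\frac{\mathbb E[H_-^2]}{2\mathbb E[H_-]}=\frac{\mathbb E[(B-1)^3]-\mathbb E[(A-1)^3]}{3(a+b)}.$$
Now $\mathbb E[(A-1)^3]=3\psi(A)+(3a^2+1)/2$, and likewise for $B$. The right side therefore equals
$$\frac{b-a}2+\frac{\psi(B)-\psi(A)}{a+b}.$$
Substituting in (14) proves (6).

*Step 4: the sign.* We have $\psi(V)=\mathbb E[R_V^2]-2\mathbb E[R_V]^2$. If $A$ is IFR, then $R_A$ is NBU and $\psi(A)\le0$. If $B$ is DFR, then $R_B$ is NWU and $\psi(B)\ge0$. In either case, equality forces $R_V$ to be exponential, and hence $V$ as well. ∎

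### F. Proof of Theorem 4

Let $\rho>\rho^*$. Theorem 1 gives
$$\mu\bar\Delta^{A/B}(1/2)\le2+a+\frac b2,\qquad \mu\bar\Delta^{B/A}(\rho)\ge1-\rho+\frac{1+b}{2\rho}+\frac{\rho(1+a)}{2(1-\rho)}.$$
The second bound minus the first is increasing in $b\ge1$ and affine in $a\in[0,1]$. So it suffices to show that this difference is positive for $b=1$ and $a\in\{0,1\}$.

For $a=1$, the difference is $1/\rho+\rho^2/(1-\rho)-5/2$. At $\rho^*$ it equals $\rho^*-1/2>0$. Its derivative $(1-\rho)^{-2}-\rho^{-2}-1$ is increasing and is positive at $\rho^*$.

For $a=0$, put $z=(1-\rho)/\rho$. The difference is
$$(1+\rho)z+\frac1{2z}-\frac32\ge\frac{3z}2+\frac1{2z}-\frac32\ge\sqrt3-\frac32>0.$$

This proves the first assertion. For the second, match each load $\rho\le\bar\rho$ of the B/A system with a load of the A/B system. Use $\rho$ itself and Theorem 2 if $\rho\le\rho^*$, and use $1/2$ otherwise. ∎

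### G. Proof of Theorem 5

For $s\ge0$, let $k$ be the first update generated after $s$, and put $r_s=t_k-s$. Let $\zeta_s$ be the time from $t_k$ until some update of index at least $k$ is delivered. For $s\le x$, we have $U(x)\le s$ exactly when $x<s+r_s+\zeta_s$. Fubini's theorem gives
$$\int_0^t\Delta(x)\,dx=\int_0^t\min\{r_s+\zeta_s,\ t-s\}\,ds.\tag{15}$$
By (2), NBU service satisfies
$$\mathbb E[\min\{S,x\}]\ge\Pr\{S\le x\}/\mu,\tag{16}$$
and NWU service satisfies the reverse inequality.

*Upper bound.* Under preemptive LCFS, $\zeta_s$ is the sum of $\min\{S_i,X_{i+1}\}$ from $i=k$ to the first $i$ with $S_i\le X_{i+1}$. As in the known formula for this discipline [6], [7], Wald's identity gives
$$\mathbb E[\zeta_s]=\frac{\mathbb E[\min\{S,X\}]}{\Pr\{S\le X\}}.$$
This is at most $1/\mu$ by the reverse of (16).

Also, $\int_0^tr_s\,ds$ is at most the sum of $X_i^2/2$ over the intervals that start by time $t$. By Wald's identity and the elementary renewal theorem, the mean of this sum divided by $t$ tends to $\lambda\mathbb E[X^2]/2=(1+a)/(2\lambda)$. The bound follows from (15).

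*Lower bound.* Fix a policy, a time $s$ and $K>0$. Condition on the generation times and on the policy's randomization. For $i\ge k$, let $y_i$ be the service received by update $i$ up to time $t_k+\min\{\zeta_s,K\}$. Since there is one server,
$$\sum_{i\ge k}y_i\le\min\{\zeta_s,K\}.$$

Let $x_i$ be the value that $y_i$ would take if $S_i$ were infinite and all other variables were unchanged. It is independent of $S_i$. The two runs agree until update $i$ completes, so $y_i=\min\{S_i,x_i\}$. If $\zeta_s\le K$, then $S_i\le x_i$ for some $i\ge k$.

Write $q=\mathbb E[\min\{\zeta_s,K\}]$. By (16) and Markov's inequality,
$$q\ge\frac1\mu\sum_{i\ge k}\Pr\{S_i\le x_i\}\ge\frac1\mu\Pr\{\zeta_s\le K\}\ge\frac1\mu\Big(1-\frac qK\Big).$$
Hence $q\ge1/(\mu+1/K)$, and this remains true after removing the conditioning.

For $s\le t-2K$, the integrand on the right of (15) is at least $\min\{r_s,K\}+\min\{\zeta_s,K\}$. The renewal-reward theorem therefore gives
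$$\liminf_{t\to\infty}D(t)\ge\lambda\,\mathbb E\int_0^X\min\{y,K\}\,dy+\frac1{\mu+1/K}.$$
As $K\to\infty$, the right side tends to $(1+b)/(2\lambda)+1/\mu$. ∎

## References

[1] Z. Bao, Y. Dong, Z. Chen, P. Fan, and K. B. Letaief, "Age-optimal service and decision scheduling in Internet of Things," arXiv:2002.11283, 2020.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] Y. Dong, Z. Chen, S. Liu, and P. Fan, "Age of information upon decisions," arXiv:1808.02679, 2018.

[4] Y. Dong, Z. Chen, S. Liu, P. Fan, and K. B. Letaief, "Age-upon-decisions minimizing scheduling in Internet of Things: To be random or to be deterministic?" arXiv:1910.11869, 2019.

[5] S. Chen, T. Zhang, Z. Chen, Y. Dong, M. Wang, Y. Jia, and T. Q. S. Quek, "Minimizing age-upon-decisions in bufferless system: Service scheduling and decision interval," arXiv:2203.12216, 2022.

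[6] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," *IEEE Trans. Inf. Theory*, 2019; arXiv:1804.06139.

[7] R. Talak, S. Karaman, and E. Modiano, "Can determinacy minimize age of information?" arXiv:1810.04371, 2018.

[8] A. Soysal and S. Ulukus, "Age of information in G/G/1/1 systems: Age expressions, bounds, special cases, and optimization," arXiv:1905.13743, 2019.

[9] K. T. Marshall, "Some inequalities in queuing," *Oper. Res.*, vol. 16, 1968.

[10] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[11] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[12] D. Siegmund, "Corrected diffusion approximations in certain random walk problems," *Adv. Appl. Probab.*, vol. 11, 1979.

[13] F. Baccelli, S. Machiraju, D. Veitch, and J. Bolot, "The role of PASTA in network measurement," in *Proc. ACM SIGCOMM*, 2006.

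[14] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.
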